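\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Minimax Sample Complexity of Wiener Filters in Linear Dynamical Systems: A Tapered FFT Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

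\begin{document}
\maketitle

\begin{abstract}
Frequency-domain algorithms for causal structure recovery read the graph off multivariate Wiener filters, which have to be estimated from a finite record. For $n$ nodes, spectral eigenvalues in $[1/M,M]$ and exponentially decaying correlations, Veedu, Melbourne and Salapaka showed that order $M^{16}L^2n^2\epsilon^{-2}\log(n^2/\delta)$ samples give accuracy $\epsilon$ with probability $1-\delta$, where $L$ is a truncation lag. We determine the minimax sample complexity of this problem in all of its parameters. If the eigenvalues lie in $[m,M]$, $\kappa=M/m$, and the correlation at lag $k$ is at most $Ce^{-|k|/\tau}$, then, outside degenerate parameter ranges, the number of samples that is necessary and sufficient for a Gaussian system is
\[
\frac{\kappa\tau}{\epsilon^2}\Big(\sqrt\kappa\,\log\Big(e+\frac{C\tau}{M}\Big)+\log_+\frac1\epsilon\Big)\Big(n+\log\frac1\delta\Big)
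\]
up to absolute constants. The factor $M^{16}$ thus becomes $M^3$, and the factor $M^2$ of static regression cannot be reached. For all conditioning sets of size at most $q$ together, $n$ is replaced by $q\log(en/q)$, again with a matching lower bound. An FFT based estimator attains these bounds and computes the filters of all nodes from $T$ samples in $O(Tn^2+Tn\log T)$ operations. We also give bounds that are uniform in frequency, and a bound for Markov blanket recovery whose leading term is optimal and free of the degree.
\end{abstract}

\section{Introduction and literature survey}
In a network of linear time-invariant systems driven by independent colored noise, Wiener filters take the place of regression coefficients. Their supports give the kin graph \cite{MS}, and for many physical networks their phases separate true links from spurious ones \cite{Talukdar}. Veedu, Melbourne and Salapaka \cite{VMS} built the Wiener-PC and Wiener-Phase algorithms on these facts, computing the filters with the fast Fourier transform (FFT). Their finite-sample guarantee \cite[Theorem~2]{VMS} assumes that the power spectral density (PSD) has eigenvalues in $[1/M,M]$ and that the correlations are bounded by $Ce^{-|k|/\tau}$. It gives the sample size
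\begin{equation}\label{eq:old}
M^{16}L^2n^2\epsilon^{-2}\log(n^2/\delta),\qquad L\asymp\tau\log(C\tau/\epsilon),
\end{equation}
for estimating one filter at one frequency.

The best improvement of \eqref{eq:old} that we can extract from the literature comes from Lamperski's operator norm bound for lag-window estimators \cite[Theorem~2]{Lamperski}. Combined with a perturbation argument, it gives the sample size $\kappa^3L(n+\log(1/\delta))/\epsilon^2$, with $L$ enlarged by $O(\tau\log\kappa)$. Here $\kappa=M^2$ is the condition number. For sparse networks, \cite{Doddi} analyzes an $\ell_1$-regularized Wiener filter, and \cite{VDS} finds the optimal dependence on the number of nodes and parents for learning acyclic graphs with equal noise spectra. The upper bound of \cite{VDS} also contains $M^6$. Upper bounds for sparse inverse PSDs under more general dependence appear in \cite{Fiecas,WSZ}. Sharp results are known for scalar analytic spectra \cite{Efromovich}, and lower bounds for filters identified with designed inputs \cite{Tu}. We know of no result that determines how the sample complexity of Wiener filters depends on conditioning and memory.

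This article determines that dependence. We prove matching upper and lower bounds in the number of nodes, the size of the conditioning sets, the two eigenvalue bounds, the two decay parameters, the accuracy and the confidence. The exponent of $\kappa$ is $3/2$, against $8$ in \eqref{eq:old}, $3$ from \cite{Lamperski}, and $1$ for independent samples. The factor $\log(1/\epsilon)$ is also necessary, but it multiplies only the first power of $\kappa$. We then apply the bounds to structure recovery.

Several of our tools are borrowed. The estimator averages tapered segments as in \cite{Welch}, and its mean has a flat-top lag window in the sense of \cite{PR}. That tapers control leakage and relative error is classical; see \cite{Dahlhaus}, and \cite{KRD} for non-asymptotic scalar bounds. The use of the Hanson--Wright inequality with a net follows \cite{BM,Lamperski}. Circulant embedding was used for lower bounds in \cite{CRZ}, and grouping candidate supports by their overlap with the true one goes back at least to \cite{Wainwright}.

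\emph{Notations:} $\iota=\sqrt{-1}$; $\Omega=[0,2\pi]$ and $\Omega_N=\{2\pi k/N:0\le k<N\}$; $V=\{1,\dots,n\}$ with $n\ge2$; $\|\cdot\|$ is the Euclidean or spectral norm; $\mbC^S$ is the space of vectors supported on $S\subseteq V$; $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$; a hat denotes an estimate. The positive constants $K$ and $c$ may change between lines. They depend only on $\nu$ in Assumption~\ref{as:linear}, and are absolute for Gaussian processes.

\section{Preliminaries}
\subsection{Linear Dynamic Influence Models and Wiener Filters}
Let $\X(t)\in\mbR^n$, $t\in\mbZ$, be zero mean and wide sense stationary, with
\[
R_\X(k)=\mE[\X(t+k)\X(t)^\top],\qquad \Phi(\omega)=\sum_{k\in\mbZ}R_\X(k)e^{-\iota\omega k}.
\]
It follows a linear dynamic influence model (LDIM) if $\X(t)=\sum_{l\in\mbZ}\mathbf H(l)\X(t-l)+\mathbf E(t)$, where $\mathbf H$ is a well posed filter with zero diagonal and $\mathbf E$ has a diagonal, positive definite PSD \cite{VMS}. The graph has the edge $j\to i$ when $H_{ij}\ne0$. For $i\notin Z\subset V$, the Wiener filter of $i$ on $Z$ is the row vector
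\[
W_{i\cdot Z}(\omega)=\Phi_{iZ}(\omega)\Phi_{ZZ}(\omega)^{-1},\qquad W_i:=W_{i\cdot V\setminus\{i\}}.
\]
Our upper bounds use only the next two assumptions.

\begin{as}\label{as:decay}
There are $0<m\le M$, $C>0$ and $\tau\ge1$ such that $m\I\preceq\Phi(\omega)\preceq M\I$ for all $\omega$, and $\|R_\X(k)\|\le Ce^{-|k|/\tau}$ for all $k$.
\end{as}

\begin{as}\label{as:linear}
$\X$ has the law of $\sum_{l\in\mbZ}\mathbf G(l)\zeta(t-l)$. Here the real matrices $\mathbf G(l)$ are square summable, and all coordinates of all $\zeta(t)$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\nu$.
\end{as}

Assumption~\ref{as:decay} with $m=1/M$ is the hypothesis of \cite[Theorem~2]{VMS}, with the decay base written as $e^{1/\tau}$. A Gaussian process satisfies Assumption~\ref{as:linear} with $\mathbf G(l)$ the Fourier coefficients of $\Phi^{1/2}$. For $\epsilon>0$ and $1\le q\le n-1$, put
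\begin{equation}\label{eq:par}
\kappa=\frac Mm,\quad \Lambda=\log\Big(e+\frac{C\tau}M\Big),\quad
N_\epsilon=\tau\Big(\sqrt\kappa\,\Lambda+\log_+\frac1\epsilon\Big),\quad d_q=q\log\frac{en}q .
\end{equation}
Note that $n-1\le d_{n-1}\le n$.

\begin{defn}[Sample complexity]
For estimates computed from $\X(0),\dots,\X(T-1)$, let
\[
\err_q(\omega)=\max_{i\in V}\ \max_{Z\subseteq V\setminus\{i\},\,|Z|\le q}\|\hW_{i\cdot Z}(\omega)-W_{i\cdot Z}(\omega)\|.
\]
Then $T^*$ is the least $T$ for which some estimator satisfies $\mP(\err_q(\omega)>\epsilon)\le\delta$ for every $\omega$ and every Gaussian LDIM obeying Assumption~\ref{as:decay}. The quantity $T^*_\infty$ is defined in the same way with $\sup_\omega\err_q(\omega)$ in place of $\err_q(\omega)$.
\end{defn}

\subsection{A Two-Taper FFT Estimator}
Fix an integer $N\le T/6$ and cut the record into $R=\lfloor T/(6N)\rfloor$ segments of length $6N$. We use the triangular and trapezoidal tapers
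\[
a(t)=(1-|t/N-3|)_+,\qquad b(t)=\min\{1,(3-|t/N-3|)_+\}.
\]
Let $A_r(\omega)=\sum_{t=0}^{6N-1}a(t)\X(6Nr+t)e^{-\iota\omega t}$, and define $B_r(\omega)$ likewise with $b$. The estimates are
\begin{equation}\label{eq:est}
\hPhi=\frac1{2RN}\sum_{r=0}^{R-1}\big(A_rB_r^*+B_rA_r^*\big),\qquad \hW_{i\cdot Z}=\hPhi_{iZ}\hPhi_{ZZ}^{-1},
\end{equation}
with $\hW_{i\cdot Z}=0$ if the inverse does not exist. Since $b=1$ within distance $N$ of the support of $a$, lags up to $N$ are estimated without bias. Since both tapers have slope at most $1/N$, little power leaks from strong frequencies to weak ones.

\section{Main Results}
\subsection{Concentration of the Estimated Wiener Filters}
\begin{theorem}\label{thm:upper}
Consider a process satisfying Assumptions~\ref{as:decay} and~\ref{as:linear}. Let $0<\epsilon\le\sqrt\kappa$ and $N\ge6N_\epsilon$. Then the estimator \eqref{eq:est} satisfies
\begin{align*}
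\mP\big(\err_q(\omega)>\epsilon\big)&\le\exp\big(Kd_q-c\,\epsilon^2R/\kappa\big)\quad\text{for every }\omega\in\Omega,\\
\mP\big(\sup\nolimits_\omega\err_q(\omega)>\epsilon\big)&\le N^3\exp\big(Kd_q-c\,\epsilon^2R/\kappa\big).
\end{align*}
In particular, the choice $N=\lceil6N_\epsilon\rceil$ gives, for $0<\delta<1$,
\[
T^*\le K\frac{\kappa N_\epsilon}{\epsilon^2}\Big(d_q+\log\frac1\delta\Big),\qquad
T^*_\infty\le K\frac{\kappa N_\epsilon}{\epsilon^2}\Big(d_q+\log\frac{N_\epsilon}\delta\Big).
\]
\end{theorem}
\pf See Appendix~\ref{app:upper}.

\begin{remark}
The first bound can be attained without knowing $C$ or $\tau$. One fixes the number of segments at order $\kappa(d_q+\log(1/\delta))/\epsilon^2$ and makes them as long as the record allows.
\end{remark}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds whenever $4m\le\min\{M,C\}$, $M\le3C\tau$, $0<\epsilon\le c_0\sqrt\kappa$ and $0<\delta\le1/8$.
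\begin{enumerate}
\item[(a)] $T^*\ge c\,\kappa N_\epsilon\epsilon^{-2}(d_q+\log(1/\delta))$. Hence, up to absolute constants,
\[
T^*\asymp\frac{\kappa\tau}{\epsilon^2}\Big(\sqrt\kappa\,\Lambda+\log_+\frac1\epsilon\Big)\Big(q\log\frac{en}q+\log\frac1\delta\Big).
\]
For $q=n-1$, the lower bound holds even if only the vector $W_1(0)$ is to be estimated.
\item[(b)] If also $C\ge M$, then $\displaystyle T^*_\infty\ge c\,\frac{\kappa N_\epsilon}{\epsilon^2}\Big(d_q+\log\frac{N_\epsilon}{\sqrt\kappa\,\delta}\Big)$.
\end{enumerate}
\end{theorem}
\pf See Appendix~\ref{app:lower}.
\medskip

The hypotheses of part (a) exclude little. The decay bound implies $\Phi\preceq3C\tau\I$, so a larger $M$ can be replaced by $3C\tau$. No process satisfies Assumption~\ref{as:decay} unless $m\le\min\{M,C\}$. Finally, $\|W_{i\cdot Z}\|\le\sqrt\kappa$ always, so no data are needed for $\epsilon\ge\sqrt\kappa$.

In the setting of \cite{VMS}, where $m=1/M$ and $q=n-1$, the bound \eqref{eq:old} is replaced by
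\[
\tau\big(M^3\Lambda+M^2\log_+(1/\epsilon)\big)\big(n+\log(1/\delta)\big)/\epsilon^2 .
\]
The extra factor $\sqrt\kappa$ over static regression comes from spectral notches. An input spectrum can fall from order $M$ to order $m$ and stay at that level only on a band of width about $1/(\sqrt\kappa\,\tau\Lambda)$. The filter divides by this spectrum, so it can have a peak that narrow even when the process has short memory.

\subsection{Recovering the Causal Structure}
Theorem~\ref{thm:upper} controls all the tests of the Wiener-PC algorithm at once. Suppose that these use projections on at most $q$ nodes, and that each tested coefficient is zero or has modulus at least $\beta$. Taking $\epsilon=\beta/3$ and the threshold $\beta/2$, all tests are answered correctly with probability $1-\delta$ from $K\kappa N_\beta(d_q+\log(1/\delta))/\beta^2$ samples.

For the support of $W_i$, which is the Markov blanket of $i$ \cite{MS}, the factor $q$ can be removed from the leading term. At a fixed $\omega$, let $\widehat\sigma^2(S)=\hPhi_{ii}-\hW_{i\cdot S}\hPhi_{Si}$ and choose
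\begin{equation}\label{eq:select}
\widehat S\in\arg\min\big\{\widehat\sigma^2(S)+m\beta^2|S|/32:\ S\subseteq V\setminus\{i\},\ |S|\le q\big\}.
\end{equation}

\begin{theorem}\label{thm:blanket}
Consider a process satisfying Assumptions~\ref{as:decay} and~\ref{as:linear}, and fix $i$, $\omega$, $0<\beta\le\sqrt\kappa$ and $0<\delta<1$. Suppose that $W_i(\omega)$ has at most $q$ non-zero entries, each of modulus at least $\beta$. Let $N=\lceil6N_\beta\rceil$ and
\[
T\ge KN_\beta\Big(\frac\kappa{\beta^2}\log\frac n\delta+\frac{\sqrt\kappa}\beta\,d_q\Big).
\]
Then, with probability at least $1-\delta$, $\widehat S$ is the support of $W_i(\omega)$ and every entry of $\hW_{i\cdot\widehat S}(\omega)$ has error at most $\beta/16$.

Conversely, under the hypotheses of Theorem~\ref{thm:lower}(a) with $\epsilon=\beta$, any method that finds the support with probability $1-\delta$ for every such Gaussian LDIM and frequency needs $T\ge c\,\kappa N_\beta\beta^{-2}\log(n/\delta)$. The two bounds match for $q\le\sqrt\kappa/\beta$.
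\end{theorem}
\pf See Appendix~\ref{app:blanket}.
\medskip

If the hypothesis holds at every node, replacing $\delta$ by $\delta/n$ recovers all the supports. By comparison, the leading term in \cite{Doddi} is proportional to $q\log(n/\delta)/\beta^2$. That estimator is a convex program, whereas \eqref{eq:select} searches over subsets.

\section{Complexity Analysis of the Estimator}
Each segment needs $2n$ FFTs of length $6N$ and one outer product per frequency. Thus $\hPhi$ is obtained on all of $\Omega_{6N}$ in $O(Tn\log N+Tn^2)$ operations. By the standard identity $\hW_i[j]=-(\hPhi^{-1})_{ij}/(\hPhi^{-1})_{ii}$, one inversion per frequency gives the filters of all nodes. The inversions cost $O(Nn^3)$, which is $O(Tn^2)$ at the sample size of Theorem~\ref{thm:upper} for $q=n-1$. The total is $O(Tn\log N+Tn^2)$, against $O(Tn^3\log N)$ in \cite{VMS}. Optimal sample size therefore costs no extra computation.

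\section{Limitations and Future Works}
The bounds on $T^*$ match, but those on $T^*_\infty$ differ by an additive $\log\sqrt\kappa$ in the last factor. They match if, for example, $\log\kappa\le Kd_q$, and we have not closed the gap in general. We do not know whether the second term in Theorem~\ref{thm:blanket} is needed. The lower bounds are worst-case statements over frequencies and over LDIMs with two-sided filters, as defined in \cite{VMS}. Parametric models may need fewer samples. Heavy-tailed noise is not covered.

\section*{Conclusions}
We found the minimax number of samples needed to estimate the Wiener filters of a linear dynamical network at a given frequency from one trajectory. It is the static sample size multiplied by the effective memory $N_\epsilon$, which is the sum of a notch term and a truncation term. A two-taper FFT estimator attains it, and also recovers Markov blankets with an optimal leading term.

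\appendix
\section*{Appendix}
\textbf{Table of Contents}
\begin{itemize}
\item Relative error of the estimated PSD -- Appendix~\ref{app:psd}
\item Proof of Theorem~\ref{thm:upper} (upper bound) -- Appendix~\ref{app:upper}
\item Proof of Theorem~\ref{thm:lower} (lower bound) -- Appendix~\ref{app:lower}
\item Proof of Theorem~\ref{thm:blanket} (Markov blanket) -- Appendix~\ref{app:blanket}
\end{itemize}
Throughout the appendix, $\eta:=\epsilon/\sqrt\kappa\le1$.

\section{Relative Error of the Estimated PSD}\label{app:psd}
In this section Assumptions~\ref{as:decay} and~\ref{as:linear} hold and $N\ge6N_\epsilon$. We use Bernstein's inequality: a trigonometric polynomial $P$ of degree $\ell$ has $\sup|P'|\le\ell\sup|P|$. We also use, for integers $\ell\ge0$,
\begin{equation}\label{eq:tail}
\sum_{|k|>\ell}\|R_\X(k)\|\le2C\tau e^{-\ell/\tau}\le2Me^{\Lambda-\ell/\tau}.
\end{equation}

\begin{lemma}\label{lem:bias}
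$\|\mE\hPhi(\omega)-\Phi(\omega)\|\le\eta m/64$ for all $\omega$.
\end{lemma}
\pf We have $\mE\hPhi(\omega)=\sum_kw(k)R_\X(k)e^{-\iota\omega k}$, where
\[
w(k)=\frac1{2N}\sum_ta(t)\big(b(t-k)+b(t+k)\big).
\]
Since $\sum_ta(t)=N$, we have $0\le w\le1$, and $w(k)=1$ for $|k|\le N$. By \eqref{eq:tail}, the bias is at most $2Me^{\Lambda-N/\tau}\le2M\epsilon e^{-5\sqrt\kappa}=2\kappa^{3/2}e^{-5\sqrt\kappa}\eta m$. Finally, $x^3e^{-5x}\le e^{-5}<1/128$ for $x\ge1$. \done

The next lemma is the source of the factor $\sqrt\kappa$ in $N_\epsilon$.

\begin{lemma}\label{lem:compare}
$\Phi(\omega+h)\preceq(2+4N^2h^2)\,\Phi(\omega)$ for all real $\omega$ and $h$.
\end{lemma}
\pf Fix a unit vector $x\in\mbC^n$, and let $\varphi=x^*\Phi x$ and $\ell=\lceil\tau\Lambda\rceil\le2\tau\Lambda$. By \eqref{eq:tail}, the part of $\varphi$ with lags $|k|\le\ell$ is bounded by $3M$, so its second derivative is bounded by $3M\ell^2$. For the other part, note that $Ce^{-\ell/\tau}\le M/\tau$ and $\sum_{k\ge1}k^2e^{-k/\tau}\le3\tau^2\sum_{k\ge1}e^{-k/(2\tau)}\le6\tau^3$. Its second derivative is therefore bounded by
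\[
\frac{2M}\tau\sum_{k\ge1}(\ell+k)^2e^{-k/\tau}\le\frac{2M}\tau(2\ell^2\tau+12\tau^3)\le28M\ell^2 .
\]
Thus $|\varphi''|\le124M\tau^2\Lambda^2\le124mN_\epsilon^2\le4mN^2$. Since $\varphi\ge m>0$,
\[
\varphi(\omega+h)\le\varphi(\omega+h)+\varphi(\omega-h)\le2\varphi(\omega)+4mN^2h^2\le(2+4N^2h^2)\varphi(\omega).
\]
\done

At a given frequency, write $\|x\|_\Phi^2=x^*\Phi(\omega)x$.

\begin{lemma}\label{lem:scalar}
For fixed $\omega$, fixed $x\in\mbC^n$ with $\|x\|_\Phi=1$, and $0<z\le1$,
\[
\mP\big(|x^*(\hPhi-\mE\hPhi)(\omega)x|>z\big)\le4e^{-cz^2R}.
\]
\end{lemma}
\pf Define $y^\pm\in\mbC^R$ by $y_r^\pm=x^*(B_r\pm A_r)/2$. Then
\begin{equation}\label{eq:polar}
x^*\hPhi x=(\|y^+\|^2-\|y^-\|^2)/(RN).
\end{equation}
Let $y$ be one of these vectors and $v=(b\pm a)/2$ its taper. This taper is bounded by $1$, has increments at most $1/N$, and vanishes at $0$ and $6N$.

For $\alpha\in\mbC^R$, we can write $\sum_r\alpha_ry_r=\sum_t\mu(t)e^{-\iota\omega t}x^*\X(t)$. Here $\mu(6Nr+t)=\alpha_re^{6\iota\omega Nr}v(t)$ for $0\le t<6N$ and $0\le r<R$, and $\mu=0$ elsewhere. As $v$ vanishes at the ends of each segment,
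\[
\sum_t|\mu(t)|^2\le6N\|\alpha\|^2,\qquad N^2\sum_t|\mu(t+1)-\mu(t)|^2\le6N\|\alpha\|^2 .
\]
For $|h|\le\pi$ we have $4h^2\le10|1-e^{\iota h}|^2$. Lemma~\ref{lem:compare} and Parseval's identity give
\begin{align*}
\mE\Big|\sum_r\alpha_ry_r\Big|^2
&=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_t\mu(t)e^{\iota ht}\Big|^2x^*\Phi(\omega+h)x\,dh\\
&\le2\sum_t|\mu(t)|^2+10N^2\sum_t|\mu(t+1)-\mu(t)|^2\le72N\|\alpha\|^2 .
\end{align*}
By Assumption~\ref{as:linear}, $y=\Gamma\zeta$, where $\zeta$ lists all the innovations and $\Gamma$ has $R$ rows. We have shown that $\|\Gamma\Gamma^*\|=\|\mE yy^*\|\le72N$. Hence $\|y\|^2=\zeta^\top J\zeta$ with $J=\Re(\Gamma^*\Gamma)$, $\|J\|\le72N$ and $\|J\|_F\le72N\sqrt R$.

The Hanson--Wright inequality \cite[Theorem~1.1]{RV} states, for finitely many independent centered variables of sub-Gaussian norm at most $\nu$, that
\[
\mP\big(|\zeta^\top J\zeta-\mE\zeta^\top J\zeta|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\nu^4\|J\|_F^2},\frac s{\nu^2\|J\|}\Big\}\Big).
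\]
It extends to our infinite sequence, because truncating $\zeta$ increases neither norm of $J$ and the truncated forms converge in $L^1$. Apply it with $s=zRN/2$ to both terms of \eqref{eq:polar}. \done

Let $\Delta=\hPhi-\Phi$. For a subspace $\mU\subseteq\mbC^n$, define
\[
\rho_\omega(\mU)=\sup\{|x^*\Delta(\omega)x|:x\in\mU,\ \|x\|_\Phi=1\}.
\]
Since $\Delta$ is Hermitian, $|x^*\Delta y|\le\rho_\omega(\mU)\|x\|_\Phi\|y\|_\Phi$ for all $x,y\in\mU$.

\begin{lemma}\label{lem:subspace}
Let $\mU$ be a fixed subspace of dimension $k\ge1$, and let $\eta/32\le z\le1$. Then
\[
\mP(\rho_\omega(\mU)>z)\le e^{Kk-cz^2R}\quad\text{for each }\omega,\qquad
\mP\big(\sup\nolimits_\omega\rho_\omega(\mU)>z\big)\le N^3e^{Kk-cz^2R}.
\]
\end{lemma}
\pf Define $\rho^\circ_\omega$ as $\rho_\omega(\mU)$, but with $\Delta^\circ=\hPhi-\mE\hPhi$ in place of $\Delta$. By Lemma~\ref{lem:bias}, $\rho_\omega(\mU)\le\rho^\circ_\omega+z/2$. The unit sphere of $(\mU,\|\cdot\|_\Phi)$ has a $1/4$-net of at most $9^{2k}$ points, and $\rho_\omega^\circ$ is at most twice the maximum of $|x^*\Delta^\circ x|$ over the net. Lemma~\ref{lem:scalar} gives
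\begin{equation}\label{eq:net}
\mP(\rho^\circ_\omega>z/16)\le4\cdot81^ke^{-cz^2R},
\end{equation}
which proves the first claim.

For the second, let $\bar\rho=\sup_\omega\rho^\circ_\omega<\infty$. Take a grid in $\Omega$ of spacing at most $1/(8N\kappa)$. Since $\kappa\le N^2$, at most $KN^3$ points are needed. For $x\in\mU$ with $\|x\|=1$, the function $x^*\Delta^\circ x$ is a trigonometric polynomial of degree at most $4N$, bounded by $\bar\rho M$. If $\omega'$ is the grid point nearest to $\omega$, then Bernstein's inequality and Lemma~\ref{lem:compare} give
\[
|x^*\Delta^\circ(\omega)x|\le\rho^\circ_{\omega'}\,x^*\Phi(\omega')x+\bar\rho\,m/2\le(4\rho^\circ_{\omega'}+\bar\rho/2)\,x^*\Phi(\omega)x .
\]
Hence $\bar\rho\le8\max_{\omega'}\rho^\circ_{\omega'}$. A union bound in \eqref{eq:net} completes the proof. \done

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $\omega$ and $i$. For $Z\not\ni i$, let $\xi_Z\in\mbC^{Z\cup\{i\}}$ have the entry $1$ at $i$ and the entries $-W_{i\cdot Z}^*$ on $Z$. Define $\hxi_Z$ in the same way from $\hW_{i\cdot Z}$. When $\hPhi_{ZZ}$ is invertible, the normal equations read
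\begin{equation}\label{eq:normal}
y^*\Phi\xi_Z=0,\qquad y^*\hPhi\hxi_Z=0\qquad\text{for all }y\in\mbC^Z .
\end{equation}
Also $\|\xi_Z\|_\Phi^2=\Phi_{ii}-\Phi_{iZ}\Phi_{ZZ}^{-1}\Phi_{Zi}\le M$.

\begin{lemma}\label{lem:perturb}
If $\rho:=\rho_\omega(\mbC^{Z\cup\{i\}})\le1/2$, then $\|\hxi_Z-\xi_Z\|_\Phi\le2\rho\sqrt M$ and $\|\hW_{i\cdot Z}-W_{i\cdot Z}\|\le2\rho\sqrt\kappa$.
\end{lemma}
\pf On $\mbC^{Z\cup\{i\}}$ we have $\hPhi\succeq\Phi/2$, so \eqref{eq:normal} applies. For $y=\xi_Z-\hxi_Z\in\mbC^Z$,
\[
\tfrac12\|y\|_\Phi^2\le y^*\hPhi y=y^*\hPhi\xi_Z=y^*\Delta\xi_Z\le\rho\sqrt M\,\|y\|_\Phi .
\]
This is the first claim. The second follows from $\|y\|\le\|y\|_\Phi/\sqrt m$. \done

By Lemma~\ref{lem:perturb}, $\err_q(\omega)\le\epsilon$ as soon as $\rho_\omega(\mbC^S)\le\eta/2$ for every $S$ of size $q+1$. There are at most $(en/(q+1))^{q+1}\le e^{2d_q}$ such sets. Lemma~\ref{lem:subspace} with $z=\eta/2$ and a union bound give both probability bounds. The sample sizes follow from $R\ge T/(12N)$. \done

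\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Here $\eta\le c_0$, and $c_0$ is decreased finitely many times in the argument. Since $\kappa\ge4$, we have $N_\epsilon\ge2\tau\Lambda$. Since $M\le3C\tau$, we have $e^\Lambda\le10C\tau/M$, and so
\begin{equation}\label{eq:budget}
e^{\Lambda+2}/\tau\le80\,C/M .
\end{equation}

\subsection{A family of LDIMs}
For a trigonometric polynomial $P=\sum_kP_ke^{-\iota\omega k}$, let $|P|_\tau=\max_k|P_k|e^{|k|/\tau}$. Put
\[
\psi(\omega)=\min\{1,(N_\epsilon\sin(\omega/2))^{-2}\}.
\]

\begin{defn}
A triple $(F,P,g)$ of trigonometric polynomials with real coefficients and degrees at most $2N_\epsilon$ is admissible if:
\begin{enumerate}
\item[(A1)] $0\le P\le F\le1$ and $|g|\le2F$;
\item[(A2)] $|F|_\tau,|P|_\tau\le80\,C/M$ and $|g|_\tau\le160\,\eta^{-1/2}C/M$;
\item[(A3)] for some $\omega_0$ and all $\omega$, $|g|^2\le72\,F\,(1+\kappa P)\,\big(\psi(\omega-\omega_0)+\psi(\omega+\omega_0)\big)$.
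\end{enumerate}
\end{defn}
Given such a triple and $\theta=(\theta_2,\dots,\theta_n)^\top\in\mbR^{n-1}$ with $\|\theta\|\le6\epsilon$, set
\[
f_1=2m+\frac{MF}{320},\qquad f_2=2m+\frac{MP}{320},\qquad
\Phi_\theta=\begin{bmatrix}f_1&2mg\,\theta^\top\\ 2m\bar g\,\theta&f_2\I_{n-1}\end{bmatrix}.
\]
The filters of node $1$ are $W_{1\cdot Z}=(2mg/f_2)\,\theta_Z^\top$.

\begin{lemma}\label{lem:family}
$\Phi_\theta$ is the PSD of a real Gaussian LDIM that satisfies Assumption~\ref{as:decay}. The law $\mP_\theta$ of $T$ consecutive samples satisfies
\[
\KL(\mP_\theta\|\mP_0)\le Q:=K_0\eta^2(1+T/N_\epsilon)
\]
for an absolute constant $K_0$.
\end{lemma}
\pf The matrix $\Phi_\theta$ is Hermitian with real Fourier coefficients. By (A1), for small $c_0$,
\[
\|2mg\theta\|^2\le576\,\eta^2MmF^2\le MmF/320\le(f_1-m)(f_2-m).
\]
Hence $\Phi_\theta\succeq m\I$. Also $\|\Phi_\theta\|\le2m+M/320+24\eta M\le M$. By (A2),
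\[
e^{|k|/\tau}\|R_\X(k)\|\le2m+C/4+12m\epsilon\cdot160\,\eta^{-1/2}C/M\le(3/4+1920\sqrt\eta)\,C\le C .
\]
So Assumption~\ref{as:decay} holds.

Let $\gamma=\|2mg\theta\|^2/(f_1f_2)$. Since $f_1f_2\ge MmF(1+\kappa P)/320^2$, (A3) gives
\begin{equation}\label{eq:gamma}
\gamma(\omega)\le K\eta^2\big(\psi(\omega-\omega_0)+\psi(\omega+\omega_0)\big)\le1/2 .
\end{equation}
The process is the LDIM whose only links are $H_{1j}=2m\theta_jg/f_2$ for $j\ge2$, with noise spectra $f_1(1-\gamma)$ at node $1$ and $f_2$ at the other nodes. It is well posed, since the graph is acyclic and the links are rational with no pole on the unit circle.

To bound the divergence, let $T'=T+\lceil2N_\epsilon\rceil$. Consider the real Gaussian process on $\mbZ/T'\mbZ$ with correlation $\sum_lR_\X(k+lT')$ at lag $k$. Its covariance is block circulant. The discrete Fourier transform reduces it to the positive definite blocks $\Phi_\theta(\omega)$, $\omega\in\Omega_{T'}$, so this process exists. Its first $T$ samples have law $\mP_\theta$, because $R_\X(k)=0$ for $|k|>2N_\epsilon$. Now $\Phi_0^{-1}\Phi_\theta$ has trace $n$ and determinant $1-\gamma$. The data processing inequality and the formula for the Gaussian divergence give
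\[
\KL(\mP_\theta\|\mP_0)\le-\frac12\sum_{\omega\in\Omega_{T'}}\log(1-\gamma(\omega))\le\sum_{\omega\in\Omega_{T'}}\gamma(\omega).
\]
Since $\sin(h/2)\ge h/\pi$ on $[0,\pi]$,
\[
\sum_{\omega\in\Omega_{T'}}\psi(\omega\pm\omega_0)\le2+2\sum_{k\ge1}\min\Big\{1,\Big(\frac{T'}{2N_\epsilon k}\Big)^2\Big\}\le2+\frac{2T'}{N_\epsilon}.
\]
Together with \eqref{eq:gamma} and $T'\le T+3N_\epsilon$, this proves the lemma. \done

We use two standard facts \cite[Chapter~2]{Tsybakov}. Suppose that $J\ge2$ laws have divergence at most $Q$ from $\mP_0$, and that they give probability at least $1-\delta\ge7/8$ to $J$ respective disjoint events. Fano's inequality gives
\begin{equation}\label{eq:fano}
Q\ge\tfrac78\log J-\log2 .
\end{equation}
If $\mP_0$ is one of the laws, the Bretagnolle--Huber inequality gives $2\delta\ge e^{-Q}/2$, so that
\begin{equation}\label{eq:two}
Q\ge\log\frac1{4\delta}\ge\max\Big\{\log2,\ \frac13\log\frac1\delta\Big\}.
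\end{equation}
Finally, if $Q\ge c_1x$ with $x\ge1$ and $c_1$ absolute, then for $K_0c_0^2\le c_1/2$ we obtain
\begin{equation}\label{eq:convert}
T\ge\frac{c_1}{2K_0}\cdot\frac{\kappa N_\epsilon}{\epsilon^2}\,x .
\end{equation}

\subsection{Proof of part (a)}
Let $D_k(\omega)=k^{-1}\sum_{l=0}^{k-1}e^{-\iota\omega l}$, so that $|D_k(\omega)|=|\sin(k\omega/2)|/(k|\sin(\omega/2)|)\le1$. Take
\[
s=\lceil\tau\rceil,\qquad p=\lceil\tau\Lambda\rceil,\qquad u=1+\lfloor(\tau/2)\log(1/\eta)\rfloor,
\]
\[
F=|D_s|^2,\qquad P=F\sin^2(p\omega/2),\qquad G=D_pD_u,\qquad g=FG .
\]
We check that $(F,P,g)$ is admissible. (A1) is clear. The coefficients of $F$ are at most $1/s\le1/\tau$ in modulus. The same holds for $P$ and $g$, because the coefficients of $\sin^2(p\omega/2)$ and of $G$ have absolute sum $1$. The degrees of $F$ and $P$ are at most $\tau(\Lambda+2)\le3N_\epsilon/2$, and that of $g$ is at most $\tau(\Lambda+2)+u-1$. We have $u-1\le N_\epsilon/2$ and $e^{(u-1)/\tau}\le\eta^{-1/2}$. This gives the degree bound and, by \eqref{eq:budget}, (A2).

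For (A3), the quantity $F|G|^2$ is bounded by each of
\[
1,\qquad\frac1{u^2\sin^2(\omega/2)},\qquad\frac{\kappa P}{\kappa p^2\sin^2(\omega/2)}.
\]
Moreover $\max\{u,\sqrt\kappa\,p\}\ge N_\epsilon/6$; for this we need only $p\ge\tau\Lambda/4$ and $u\ge(\tau/2)\log_+(1/\epsilon)$. Therefore
\begin{equation}\label{eq:notch}
F|G|^2\le36\,(1+\kappa P)\,\psi,
\end{equation}
which gives (A3) with $\omega_0=0$.

Since $g(0)=1$ and $P(0)=0$, we have $W_{1\cdot Z}(0)=\theta_Z^\top$. Take an estimator as in the definition of $T^*$. Under $\mP_\theta$, the event
\[
\mathcal A_\theta=\{\|\hW_{1\cdot Z}(0)-\theta_Z^\top\|\le\epsilon\ \text{ for all }Z\subseteq V\setminus\{1\}\text{ with }|Z|=q\}
\]
has probability at least $1-\delta$. If $\theta,\theta'$ are $q$-sparse and $\mathcal A_\theta\cap\mathcal A_{\theta'}\neq\emptyset$, then $\|\theta-\theta'\|\le2\sqrt2\,\epsilon<3\epsilon$, since two sets $Z$ cover both supports. Comparing $\theta=0$ with $\theta=(3\epsilon,0,\dots,0)^\top$ thus gives \eqref{eq:two}.

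Next, the unit ball of $\mbR^{n-1}$ contains $J\ge e^{cd_q}$ vectors that are $q$-sparse and more than $1/2$ apart. For $q\le(n-1)/4$, this follows by rescaling from \cite[Lemma~4.10]{Massart}, which provides at least $\exp(0.233\,q\log((n-1)/q))$ binary vectors of weight $q$ with Hamming distances above $q/2$. For $q>(n-1)/4$, a volume comparison gives $2^q$ such points in the unit ball of $\mbR^q$, and $d_q\le q\log(8e)$.

Multiply these vectors by $6\epsilon$ and apply \eqref{eq:fano}. Together with \eqref{eq:two}, this gives $Q\ge c(d_q+\log(1/\delta))$, and \eqref{eq:convert} proves (a). When $q=n-1$, the events $\mathcal A_\theta$ involve only $\hW_1(0)$. \done

\subsection{Proof of part (b)}
Since $T^*_\infty\ge T^*$, it suffices to prove \eqref{eq:convert} with $x=\log(N_\epsilon/\sqrt\kappa)$, and we may assume that $N_\epsilon/\sqrt\kappa$ exceeds a large absolute constant. We keep $u$ and choose an integer $r$ and polynomials $F,P,G$ in one of two ways.

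\emph{Case 1: $\log_+(1/\epsilon)\le\sqrt\kappa\,\Lambda$.} Then $N_\epsilon/\sqrt\kappa\le2\tau\Lambda$, so $\tau\Lambda$ is large. Let
\[
r=\lceil(\tau\Lambda)^{1/4}\rceil,\qquad s=\lceil\tau/r\rceil,\qquad p=r\lceil\tau\Lambda/(4r)\rceil\in[\tau\Lambda/4,\tau\Lambda/2],
\]
and put $F(\omega)=|D_s(r\omega)|^2$, $P=F\sin^2(p\omega/2)$ and $G=D_pD_u$. As $C\ge M$, we have $\tau\le e^\Lambda$, and hence $r\le2e^{\Lambda/2}$. The coefficients of $F$ and $P$ are at most $1/s\le2e^{\Lambda/2}/\tau$ in modulus, and their degrees are at most $\tau+p\le\tau(1+\Lambda/2)$. So $|F|_\tau,|P|_\tau\le2e^{\Lambda+1}/\tau\le80C/M$. The proof of \eqref{eq:notch} is unchanged.

\emph{Case 2: $\log_+(1/\epsilon)>\sqrt\kappa\,\Lambda$.} Then $u\ge N_\epsilon/4$. Let $r=u$, $F=1$, $P=0$ and $G=D_u$. Here $|F|_\tau=1\le C/M$, and \eqref{eq:notch} holds again.

In both cases $F$ and $P$ have period $2\pi/r$, with $F(0)=G(0)=1$ and $P(0)=0$. Also $G(2\pi k/r)=0$ unless $r$ divides $k$. For integers $0<k<r/2$, put $\omega_k=2\pi k/r$ and
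\[
g_k(\omega)=F(\omega)\big(G(\omega-\omega_k)+G(\omega+\omega_k)\big).
\]
The second factor has real coefficients of absolute sum at most $2$, and degree at most that of $G$. So the degree bound, (A1) and (A2) follow as in part (a). (A3) follows from \eqref{eq:notch} and periodicity. Thus each $(F,P,g_k)$ is admissible, and all of these triples have the same $\mP_0$.

Take $\theta=(3\epsilon,0,\dots,0)^\top$. In the $k$th model, $W_{1\cdot\{2\}}(\omega_l)$ equals $3\epsilon$ for $l=k$ and $0$ for the other $0<l<r/2$. The events on which an estimator is uniformly $\epsilon$-accurate for the different models are therefore disjoint. There are $J\ge r/4$ models, and $\log J\ge c\log(N_\epsilon/\sqrt\kappa)$ in both cases. Now \eqref{eq:fano} and \eqref{eq:convert} complete the proof. \done

\section{Proof of Theorem~\ref{thm:blanket}}\label{app:blanket}
Set $\epsilon=\beta$, so that $\eta=\beta/\sqrt\kappa$. Let $S_*$ be the support of $W_i(\omega)$, and write $\xi=\xi_{S_*}$ and $\hxi=\hxi_{S_*}$. Then $\xi=\xi_{V\setminus\{i\}}$, so $\xi$ is $\Phi$-orthogonal to all of $\mbC^{V\setminus\{i\}}$.

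For $j\in S_*$, let $x_j\in\mbC^{S_*}$ be the column of $\Phi_{S_*S_*}^{-1}$ indexed by $j$. Then $x_j^*\Phi y=y_j$ for $y\in\mbC^{S_*}$, and $\|x_j\|_\Phi^2\le1/m$. For a set $D$ disjoint from $S_*\cup\{i\}$, let $\mU_D$ be the $\Phi$-orthogonal complement of $\mbC^{S_*}$ in $\mbC^{S_*\cup D}$. It has dimension $|D|$. Consider the events:
\begin{enumerate}
\item[(E1)] $\rho_\omega(\mbC^S)\le\sqrt\eta/8$ for all $|S|\le2q+1$;
\item[(E2)] $\rho_\omega(\mathrm{span}\{\xi,x_j\})\le\eta/32$ for all $j\in S_*$;
\item[(E3)] $\rho_\omega(\mbC\xi+\mU_D)\le\sqrt{|D|}\,\eta/32$ for all such $D$ with $1\le|D|\le q$.
\end{enumerate}
All of these subspaces are deterministic. The cases of (E3) with $\sqrt{|D|}\,\eta>32$ follow from (E1). By Lemma~\ref{lem:subspace}, the probability that any of the events fails is at most
\[
e^{Kd_q-c\eta R}+ne^{K-c\eta^2R}+\sum_{k\ge1}n^ke^{Kk-ck\eta^2R}.
\]
This is at most $\delta$ for the stated $T$. Assume from now on that (E1)--(E3) hold.

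\emph{Step 1: entrywise error.} By (E1) and Lemma~\ref{lem:perturb}, $y=\xi-\hxi$ satisfies $\|y\|_\Phi\le\sqrt{\eta M}/4$. By (E1) again,
\begin{equation}\label{eq:second}
|x^*\Delta y|\le(\eta/32)\sqrt M\,\|x\|_\Phi\qquad\text{for }x\in\mbC^{S_*\cup D},\ |D|\le q .
\end{equation}
For $j\in S_*$, the normal equations give $0=x_j^*\hPhi\hxi=-y_j+x_j^*\Delta\xi-x_j^*\Delta y$. By (E2) and \eqref{eq:second}, $|y_j|\le\sqrt\kappa\,\eta/16=\beta/16$. In particular, $|\hxi_j|\ge\beta/2$.

\emph{Step 2: the gain from false neighbors.} Let $S$ be a candidate in \eqref{eq:select}, and put $D=S\setminus S_*$ and $U=S\cup S_*$. On $\mbC^{U\cup\{i\}}$ we have $\hPhi\succeq\Phi/2$, so $\|x\|_{\hPhi}=(x^*\hPhi x)^{1/2}$ is a norm there. Let $v=\hxi-\hxi_U\in\mbC^U$, and write $v=v_0+v_1$ with $v_0\in\mbC^{S_*}$ and $v_1\in\mU_D$. The vector $v_1$ is $\Phi$-orthogonal to both $\xi$ and $y$. By \eqref{eq:normal},
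\[
\|v\|_{\hPhi}^2=v^*\hPhi\hxi=v_1^*\hPhi\hxi=v_1^*\Delta\xi-v_1^*\Delta y .
\]
If $D=\emptyset$ then $v=0$. Otherwise (E3) and \eqref{eq:second} bound the right side by $(\eta/16)\sqrt{|D|M}\,\|v_1\|_\Phi$. As $\|v_1\|_\Phi\le\|v\|_\Phi\le\sqrt2\,\|v\|_{\hPhi}$, in both cases
\[
\|v\|_{\hPhi}^2\le m\beta^2|D|/128 .
\]

\emph{Step 3: comparing the scores.} We have $\widehat\sigma^2(S)=\|\hxi_S\|_{\hPhi}^2$. By \eqref{eq:normal} and the Pythagorean identity,
\[
\widehat\sigma^2(S)-\widehat\sigma^2(S_*)=\|\hxi_S-\hxi_U\|_{\hPhi}^2-\|v\|_{\hPhi}^2\ge\tfrac12\|\hxi_S-\hxi\|_{\hPhi}^2-2\|v\|_{\hPhi}^2 .
\]
The vector $\hxi_S$ vanishes on $S_*\setminus S$, so Step~1 gives $\|\hxi_S-\hxi\|_{\hPhi}^2\ge m\beta^2|S_*\setminus S|/8$. The objective in \eqref{eq:select} at $S$ therefore exceeds its value at $S_*$ by at least
\[
m\beta^2\Big(\frac1{16}-\frac1{32}\Big)|S_*\setminus S|+m\beta^2\Big(\frac1{32}-\frac1{64}\Big)|S\setminus S_*| .
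\]
This is positive unless $S=S_*$. Hence $\widehat S=S_*$, and Step~1 gives the entrywise bound.

\emph{The converse.} Use the triple from the proof of Theorem~\ref{thm:lower}(a), with $i=1$ and $\omega=0$. Let $\theta$ be $0$ or $\beta$ times one of the $n-1$ coordinate vectors. These $n$ models satisfy the hypotheses, and their vectors $W_1(0)$ have distinct supports. Thus \eqref{eq:fano} and \eqref{eq:two} give $Q\ge c\log(n/\delta)$, and \eqref{eq:convert} gives the claim. \done

\end{document}
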